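\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PX}{\mathcal{P}(\mathcal X)}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Div}[1]{I_\beta^R(#1\,\|\,q)}
\begin{document}
\title{The Generalized P\'olya Urn: Finite-Sample Sanov Theorem,
Divergence and Conditional Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sanov Theorem of Grendar and Niven for P\'olya Eggenberger sampling is
extended to urns with a replacement matrix and made non-asymptotic. For $n$
draws and $m$ colors, the log-probability of any nonempty set of types differs
from $-n$ times its least generalized P\'olya divergence by at most
$10\,r\,m\,(1+\log(1+n/m))$, where $r\ge1$ bounds the absolute row sums of the
integer replacement matrix. It is assumed that every color is initially
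present, that no color can be overdrawn in $n$ draws, and that the urn starts
with at least $n$ balls if the matrix is nonnegative and has a zero row.
Otherwise the initial composition is arbitrary, and the matrix may be
unbalanced or reducible. For bounded $r$ the error has optimal order jointly in
$n$ and $m$, $2\le m\le n$. A large deviation principle for every limiting ratio
of sample size to urn size follows, as do finite-sample forms of the Conditional
Limit Theorem and of the Maximum Probability principle.
\end{abstract}

\section{Introduction}

An urn starts with $\alpha_i$ balls of color $i\in\mathcal X=\{1,\dots,m\}$.
Whenever a ball of color $j$ is drawn, it is put back and the number of balls of
each color $i$ is changed by $R_{ji}\in\mathbb Z$. Vectors are rows, and
$|x|\triangleq\sum_i x_i$. If $x$ counts the colors drawn so far, the
composition and the size of the urn are
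\[
a(x)\triangleq\alpha+xR,\qquad N(x)\triangleq|a(x)|.
\]
The urn is \emph{balanced} if all rows of $R$ have the same sum. The P\'olya
Eggenberger (PE) scheme is the case $R=c\,\Id$.

The type $\nu^n$ is the vector of relative frequencies of the colors in $n$
draws, and $\pi$ denotes its law. Write $\PX$ for the probability simplex and,
for $\Pi\subseteq\PX$, write $\Pi_n$ for the set of $p\in\Pi$ with
$np\in\mathbb Z^m$. Put
\[
N\triangleq|\alpha|,\qquad q\triangleq\frac{\alpha}{N},\qquad
\beta\triangleq\frac nN,\qquad
r\triangleq\max\Big\{1,\ \max_j\sum_i|R_{ji}|\Big\}.
\]
(In \cite{GN}, $\beta$ is introduced as $N/n$, but the formulas and the
numerical example there use $n/N$.) Let $d_i\triangleq\max\{0,-\min_jR_{ji}\}$,
and call color $i$ \emph{removable} if $d_i>0$. Two assumptions are made.
\begin{itemize}
\item[(A1)] $\alpha_i\ge\max\{1,nd_i\}$ for every $i$.
\item[(A2)] If $R$ is nonnegative and has a zero row, then $N\ge n$.
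\end{itemize}
For PE sampling, (A1) is the standing assumption of \cite{GN}, and (A2) follows
from the restriction $\beta<1$ made there. For a nonnegative matrix without zero
rows, both hold for all $n$ and all positive $\alpha$. Let $m_-$ be the number
of removable colors. For real $x\ge0$ with $|x|\le n$, the assumptions give
\begin{equation}\label{eq:a}
\begin{gathered}
a_i(x)\ge\alpha_i\ \text{ if $i$ is not removable},\qquad
a_i(x)\ge n-|x|\ \text{ if $i$ is removable},\\
N(x)\ge m_-(n-|x|),\qquad\text{and}\qquad N(x)\ge|x|\ \text{ if } m_-=0 .
\end{gathered}
\end{equation}

Grendar and Niven \cite{GN} found the limit of $\frac1n\log\pi(\nu^n\in\Pi)$ for
$R=c\,\Id$, fixed $m$, open $\Pi$, and $\beta$ tending to a point of $(0,1)$.
Their proof rests on the product formula for $\pi$, which is lost for a general
matrix, together with exchangeability. For nonnegative, balanced, irreducible
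matrices and a fixed initial urn, a large deviation principle is due to
Budhiraja, Waterbury and Zoubouloglou \cite{BW,BWZ}. It too is a limit statement
for fixed $m$.

The purpose of this paper is to estimate the probability of every single type,
at every sample size, under (A1) and (A2) alone. The main result,
Theorem~\ref{thm:main}, shows that for bounded $r$ the error in Sanov's formula
has the same order as for independent sampling, whatever the matrix and the
initial composition. Earlier work is reviewed in Section~\ref{sec:lit}.

\section{Generalized P\'olya divergence}

Fix $R$. Call $(q,\beta)\in\PX\times[0,\infty]$ \emph{admissible} if it lies in
the closure of the set of parameters of urns satisfying (A1) and (A2). With
$w\triangleq1/(1+\beta)$, define for $x\ge0$, $|x|\le1$,
\[
g(x)\triangleq wq+(1-w)\,xR,\qquad \theta(x)\triangleq g(x)/|g(x)| .
\]
For an actual urn $g(x)=a(nx)/(N+n)$, so $\theta(x)$ is the distribution of the
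next color when the counts are $nx$. For every admissible pair,
\begin{equation}\label{eq:g}
\begin{gathered}
g_i(x)\ge wq_i(1-|x|)\ \text{ for all } i,\qquad
g_i(x)\ge(1-w)(1-|x|)\ \text{ for removable } i,\\
(1-w)\min\{|x|,1-|x|\}\le|g(x)|\le r .
\end{gathered}
\end{equation}
The first bound holds because $g_i$ is affine and nonnegative. The others follow
from (\ref{eq:a}) and the definition of $r$. In particular, $\theta(x)$ is
defined for $0<|x|<1$.

A \emph{path} to $p\in\PX$ is a Lipschitz map $\varphi:[0,1]\to\mathbb R^m$ with
$\varphi(0)=0$, $\varphi(1)=p$ and $\varphi'(t)\in\PX$ a.e. The
\emph{generalized P\'olya divergence} is the least cost of such a path:
\begin{equation}\label{eq:def}
\Div{p}\triangleq\inf_\varphi\int_0^1
I\big(\varphi'(t)\,\|\,\theta(\varphi(t))\big)\,dt ,
\end{equation}
where $I(\cdot\,\|\,\cdot)$ is the Kullback Leibler divergence. Costs of this
form are standard in large deviations; cf.\ \cite{DE,F17,BW}. The infimum of
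(\ref{eq:def}) over $p\in\Pi$ is written $\Div{\Pi}$.

Other time scales will be needed. Let $\varphi$ be absolutely continuous on
$[0,T]$, with nondecreasing coordinates, and run from $0$ to $p$. Taking
$|\varphi|$ as the new time gives a path to $p$, whose cost is
\begin{equation}\label{eq:repar}
\int_0^T\sum_i\varphi_i'\log\frac{\varphi_i'}{|\varphi'|\,\theta_i(\varphi)}\,dt .
\end{equation}

For admissible parameters the divergence has the following properties.

1) Reduction. If $R=c\,\Id$, $c\ne0$ and $0<\beta<\infty$, it is the P\'olya
divergence of \cite{GN},
\[
\Div{p}=I(p\,\|\,q+\beta cp)+\frac1{\beta c}I(q\,\|\,q+\beta cp)
+\frac{1+\beta c}{\beta c}\log(1+\beta c).
\]
If $R=0$ or $\beta=0$, it is $I(p\,\|\,q)$.

2) Lower semicontinuity. It is lower semicontinuous in $(p,q,\beta)$, and the
infimum in (\ref{eq:def}) is attained.

3) Continuity. It is finite and continuous in $(p,q,\beta)$ on the set where all
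$q_i>0$ and $\beta<\infty$.

4) Approximation by types. If $(q(n),\beta(n))\to(q,\beta)$, then every $p$ is a
limit of $n$-types $p^n$ with
$\limsup_n I_{\beta(n)}^R(p^n\,\|\,q(n))\le\Div{p}$.

5) Convexity. For a balanced urn it is convex in $p$. The convexity is strict if
all $q_i>0$ and $\beta<\infty$.

\begin{proof}
Write $u=\varphi'$.

1) For $R=c\,\Id$ the cost equals
\[
\int_0^1\sum_iu_i\log u_i\,dt-\sum_i\int_0^{p_i}\log(q_i+\beta cy)\,dy
+\int_0^1\log(1+\beta ct)\,dt .
\]
By Jensen's inequality it is least for $u\equiv p$, and integration gives the
formula. If $R=0$ or $\beta=0$, then $\theta\equiv q$ and the same argument
applies.

2) Let $(p^l,q^l,\beta^l)\to(p,q,\beta)$, with maps $\theta^l$ and nearly optimal
paths $\varphi^l$. Along a subsequence, $\varphi^l$ converges uniformly to a path
$\varphi$ to $p$, and $u^l\to u$ weakly. For bounded measurable
$f:[0,1]\to\mathbb R^m$, the cost of $\varphi^l$ is at least
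\[
\int_0^1\Big(\sum_if_iu_i^l-\log\sum_i\theta^l_i(\varphi^l)e^{f_i}\Big)dt .
\]
This converges to the same expression for $\varphi$ and $\theta$. The supremum of
the latter over $f$ is the cost of $\varphi$, as is seen by truncating
$f_i=\log(u_i/\theta_i(\varphi))$. A constant sequence of parameters gives
attainment.

3) By (\ref{eq:g}), $\theta_i(x)\ge\kappa(1-|x|)$ with $\kappa>0$, uniformly for
parameters near $(q,\beta)$. The integrand of any path is therefore at most
$-\log(\kappa(1-t))$. Let $(p^l,q^l,\beta^l)\to(p,q,\beta)$ and let $\varphi$ be
optimal for the limit. Choose $0\le\epsilon_l\to0$ with
$p^l\ge(1-\epsilon_l)p$. Then
$(1-\epsilon_l)\varphi(t)+t(p^l-(1-\epsilon_l)p)$ is a path to $p^l$, and its cost
tends to that of $\varphi$ by dominated convergence. With Property 2 this proves
continuity.

4) Let $\varphi$ be an optimal path to $p$; its cost may be assumed finite. Round
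$p$ to $n$-types $p^n\to p$ with the same support. Put $\lambda_j=p_j^n/p_j$ on
the support, $\lambda_j=1$ off it, and $\varphi^n_j=\lambda_j\varphi_j$. Let
$g^n,\theta^n$ correspond to $(q(n),\beta(n))$. Since $\lambda_j\to1$,
(\ref{eq:repar}) gives
\[
I_{\beta(n)}^R(p^n\,\|\,q(n))\le
\sum_j\lambda_j\int_0^1 u_j\log\frac{u_j}{\theta_j(\varphi)}\,dt
+\sum_j\lambda_j\int_0^1 u_j
\log^+\frac{\theta_j(\varphi)}{\theta^n_j(\varphi^n)}\,dt+o(1).
\]
The first sum tends to $\Div{p}$. In the second, $u_j=0$ a.e.\ where
$\theta_j(\varphi)=0$, and elsewhere in $(0,1)$ the ratio tends to $1$. If $w=1$,
this convergence is uniform. Let $w<1$ and let $n$ be large. For non-removable
$j$ we have $g_j^n(\varphi^n)\ge g_j(\varphi)/2$, because the left side is an
affine function of $\varphi$ whose coefficients are nonnegative and converge to
those of $g_j$. For removable $j$, (\ref{eq:g}) gives
$g_j^n(\varphi^n)\ge(1-w)(1-t)/2$. With the bounds on $|g|$, the ratio is thus at
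most $C/(t(1-t)^2)$ for a constant $C$. The second sum tends to $0$ by dominated
convergence.

5) If all row sums equal $c$, then $|g(\varphi(t))|=w+(1-w)ct$ for every path. So
$\theta(\varphi(t))$ is affine in $\varphi(t)$, and the cost is convex by the
log-sum inequality. Now let all $q_i>0$ and $\beta<\infty$. Suppose that the
convexity inequality is an equality at the midpoint of $p^1$ and $p^2$, and let
$\varphi^1,\varphi^2$ be optimal paths. Equality in the log-sum inequality forces
$u_i^1/\theta_i(\varphi^1)=u_i^2/\theta_i(\varphi^2)$ a.e. Call this common value
$h_i$; it is at most $1/(\kappa(1-t))$. Then $\psi=\varphi^1-\varphi^2$ solves
\[
\psi_i'=\frac{(1-w)\,h_i\,(\psi R)_i}{w+(1-w)ct},\qquad\psi(0)=0 .
\]
The coefficients are locally bounded on $[0,1)$, so $\psi=0$ and $p^1=p^2$.
\end{proof}

\section{Sanov Theorem for generalized P\'olya sampling}

The error is measured by the increasing function
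\[
\ell(y)\triangleq y+y\log(1+n/y),\qquad y>0 .
\]

\begin{thm}[Finite-sample P\'olya Sanov Theorem]\label{thm:main}
Let $m$, $n$, $\alpha$ and $R$ satisfy (A1) and (A2).

(a) If $p$ is an $n$-type with $s$ nonzero coordinates, then
\[
\pi(\nu^n=p)\ge\exp\big\{-n\Div{p}-10\,r\,\ell(s)\big\}.
\]

(b) If $\Pi\subseteq\PX$ is convex, then
\[
\pi(\nu^n\in\Pi)\le40\,r\,n^2\exp\big\{-n\Div{\Pi}\big\}.
\]

(c) For every $\Pi\subseteq\PX$ with $\Pi_n\ne\emptyset$,
\[
\big|\log\pi(\nu^n\in\Pi)+n\Div{\Pi_n}\big|\le10\,r\,\ell(m).
\]
\end{thm}

None of the error terms involves $\alpha$. The factor in (b) does not involve $m$
either, and (b) does not require the divergence to be convex.

The difficulty lies in (a). A cheap path may draw a color very often while the
urn holds few balls of that color, and random fluctuations about the path can
then be expensive. The remedy is to spend the first $s$ draws on taking each
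required color once. For colors that are never removed, inequality $ii)$ below
shows that this head start pays for all later fluctuations.

\begin{proof}
Four tools will be used.

$i)$ For $y>0$ and $\lambda\ge1$ we have $\ell(\lambda y)\le\lambda\ell(y)$, and
\[
\sum_{t=1}^n\log\Big(1+\frac yt\Big)\le\int_0^n\log\Big(1+\frac yt\Big)dt
=n\log\Big(1+\frac yn\Big)+y\log\Big(1+\frac ny\Big)\le\ell(y).
\]

$ii)$ Let $\gamma,\rho_j\ge0$, let $n_j\ge1$ be integers, and let $B_j$ be
independent binomial variables with parameters $(n_j-1,F_j)$. Then
\[
\E\log\Big(\gamma+\sum_j\rho_j(1+B_j)\Big)\ge
\log\Big(\gamma+\sum_j\rho_jn_jF_j\Big).
\]

$iii)$ Let $\gamma\ge0$, $z>0$, and let $Z_l$ be independent with values in
$[0,z]$. Then
\[
\E\log\Big(\gamma+z+\sum_lZ_l\Big)\ge\log\Big(\gamma+\sum_l\E Z_l\Big).
\]

To prove $ii)$ and $iii)$, let $A^*$ be the variable under the logarithm on the
left and $\mu$ the number under the logarithm on the right. We may assume
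$\mu>0$. By Jensen's inequality it suffices to show $\mu\,\E[1/A^*]\le1$. Read
$0/0$ as $0$. For $ii)$, let $Y_j$ be $B_j$ plus an independent
Bernoulli$(F_j)$ variable, and let $A=\gamma+\sum_j\rho_jY_j\le A^*$. The binomial
identity $\E[Y_jH(Y_j)]=n_jF_j\,\E H(1+B_j)$ gives
\[
\E\frac{\rho_jY_j}{A}
=n_jF_j\,\E\frac{\rho_j}{\gamma+\rho_j(1+B_j)+\sum_{l\ne j}\rho_lY_l}
\ge\rho_jn_jF_j\,\E\frac1{A^*}.
\]
For $iii)$, let $A=A^*-z$. By independence,
\[
\E\frac{Z_l}{A}\ge\E\frac{Z_l}{A-Z_l+z}
=\E Z_l\;\E\frac1{A-Z_l+z}\ge\E Z_l\;\E\frac1{A^*}.
\]
In either case, add these inequalities to $\E[\gamma/A]\ge\gamma\E[1/A^*]$. The
left sides sum to at most $1$, as required.

$iv)$ The urn can be run in continuous time, as in \cite{AK}. Given bounded
positive measurable functions $h_i$ on $[0,T]$, let the count vector $K(t)$ jump
from $x$ to $x+e_i$ at rate $h_i(t)a_i(x)$, and kill the process at its $(n+1)$st
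jump. The rates are nonnegative by (\ref{eq:a}). The density of making exactly
$n$ jumps in $[0,T]$, at times $t_1<\dots<t_n$ and with colors $i_1,\dots,i_n$, is
\begin{equation}\label{eq:dens}
\prod_{l=1}^nh_{i_l}(t_l)\,a_{i_l}(K(t_l-))\;
\exp\Big\{-\int_0^T\sum_ih_i(t)\,a_i(K(t))\,dt\Big\}.
\end{equation}
If all $h_i$ are the same function, the successive colors follow the law of the
urn. In that case $\PP(K(T)=np)\le\pi(\nu^n=p)$.

\medskip
\emph{Part (a).} Let $k=np$ and let $S$ be its support. Fix a path to $p$ of
finite cost $D/n$, and rescale it by $n$ in time and space. This gives $\varphi$
on $[0,n]$ with $u=\varphi'\in\PX$, $\varphi(n)=k$ and
\[
D=\int_0^n\sum_{j\in S}u_j\log\frac{u_jN(\varphi)}{a_j(\varphi)}\,dt .
\]
It is enough to show that $\log\pi(\nu^n=p)\ge-D-10r\ell(s)$. For $j\in S$, let
$f_j=u_j/k_j$. This is a probability density on $[0,n]$, with distribution
function $F_j=\varphi_j/k_j$.

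\emph{Step 1: padding.} Add $L=3rs$ balls of every removable color to the initial
urn. Let $a^+$, $N^+$ and $\pi^+$ refer to the padded urn, so that
$N^+(x)=N(x)+Lm_-$. By (\ref{eq:a}), after $t$ draws the padding multiplies the
probability of any given next color by at most $1+L/(n-t)$. Hence, by $i)$,
\begin{equation}\label{eq:pad}
\log\pi(\nu^n=p)\ge\log\pi^+(\nu^n=p)-3r\ell(s).
\end{equation}

\emph{Step 2: the head start.} During its first $s$ draws, the padded urn holds
at least $\alpha_j$ balls of color $j$ and at most $\bar N\triangleq N^+(0)+rs$
balls in all. Require these draws to give each color of $S$ once, in any order.
Then
\begin{equation}\label{eq:seed}
\pi^+(\nu^n=p)\ge P'\;s!\prod_{j\in S}\frac{\alpha_j}{\bar N},
\end{equation}
where $P'$ is the conditional probability that the remaining $n-s$ draws give
color $j$ exactly $k_j'\triangleq k_j-1$ times, for each $j\in S$.

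\emph{Step 3: independent drawing times.} Apply $iv)$ to the remaining draws,
with $T=n$ and all $h_i=1/b$, where
\[
b(t)\triangleq N^+(\varphi(t))+rs .
\]
Label the times at which color $j$ is drawn as $t_{jl}$, $1\le l\le k_j'$, in
arbitrary order. Put $K_j(t)=1+\#\{l:t_{jl}\le t\}$ for $j\in S$, and $K_j=0$
otherwise. Then
\[
P'\ge\frac1{\prod_{j\in S}k_j'!}\int_{[0,n]^{n-s}}
\prod_{j,l}\frac{a_j^+(K(t_{jl}-))}{b(t_{jl})}\;
\exp\Big\{-\int_0^n\frac{N^+(K(t))}{b(t)}\,dt\Big\}\prod_{j,l}dt_{jl}.
\]
Now let the $t_{jl}$ be independent random variables with densities $f_j$.
Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\log P'\ge-\sum_{j\in S}\log k_j'!
+\sum_{j,l}\E\log\frac{a_j^+(K(t_{jl}-))}{b(t_{jl})f_j(t_{jl})}
-\int_0^n\frac{\E N^+(K(t))}{b(t)}\,dt .
\end{equation}
For $j\in S$ we have $\E K_j(t)=\varphi_j(t)+1-F_j(t)$. Since $N^+$ is affine,
$\E N^+(K(t))\le b(t)$, and the last integral is at most $n$.

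\emph{Step 4: fluctuations.} We claim that, for $k_i\ge2$,
\begin{equation}\label{eq:claim}
\E\big[\log a_i^+(K(t-))\,\big|\,t_{il}=t\big]\ge
\log a_i(\varphi(t))+\log\frac{k_i'}{k_i}.
\end{equation}
Put $n_i=k_i-1$ and $n_j=k_j$ for the other $j\in S$. Under the conditioning,
$K_j(t-)=1+B_j$, where the $B_j$ are independent and binomial with parameters
$(n_j-1,F_j(t))$.

If $i$ is not removable, all $R_{ji}$ are nonnegative. By $ii)$, the left side of
(\ref{eq:claim}) is at least $\log(\alpha_i+\sum_{j\in S}R_{ji}n_jF_j(t))$. Since
$n_j\ge k_jk_i'/k_i$ for every $j\in S$, the claim follows.

If $i$ is removable, let $V=a_i^+(K(t-))$. To each of the other $n-s-1$ times
$t_{jl'}$ attach the variable
$Z_{jl'}=d_i+R_{ji}\mathbf 1\{t_{jl'}<t\}\in[0,2r]$. These variables are
independent, and $V-\sum Z_{jl'}$ is the constant
\[
\alpha_i+L+\sum_{j\in S}R_{ji}-(n-s-1)d_i\ \ge\ L+\alpha_i-(n-1)d_i\ \ge\ 2r .
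\]
Thus $iii)$, with $z=2r$, gives $\E\log V\ge\log(\E V-2r)$. The difference
$\E(1+B_j)-\varphi_j(t)$ equals $1-F_j(t)$ for $j\ne i$ and $1-2F_i(t)$ for $j=i$,
so its modulus is at most $1$. Hence
$\E V\ge a_i(\varphi(t))+L-rs\ge a_i(\varphi(t))+2r$, which proves
(\ref{eq:claim}).

\emph{Step 5: collecting terms.} For $j\in S$ define
\[
G_j\triangleq\int_0^nf_j\log\frac{a_j(\varphi)}{b\,f_j}\,dt .
\]
By (\ref{eq:a}), the ratio $b/N(\varphi)=1+(Lm_-+rs)/N(\varphi)$ is at most
$1+4rs/(n-t)$ if $m_-\ge1$, and at most $1+rs/t$ if $m_-=0$. As $D<\infty$, the
$G_j$ are therefore finite, and $i)$ gives
\begin{equation}\label{eq:sumG}
\sum_{j\in S}k_jG_j=\sum_{j\in S}k_j\log k_j-D-\int_0^n\log\frac b{N(\varphi)}\,dt
\ge\sum_{j\in S}k_j\log k_j-D-4r\ell(s).
\end{equation}
Insert (\ref{eq:claim}) into (\ref{eq:jensen}) and use (\ref{eq:sumG}) together
with $n=\sum_jk_j$:
\begin{align*}
\log P'&\ge\sum_{j\in S}\Big(k_j'G_j+k_j'\log\frac{k_j'}{k_j}-\log k_j'!-k_j\Big)\\
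&\ge-D-4r\ell(s)+\sum_{j\in S}\big(\log k_j+k_j'\log k_j'-\log k_j'!-k_j-G_j\big).
\end{align*}
Stirling's bound gives
$\log k_j'!\le k_j'\log k_j'-k_j'+1+\frac12\log k_j$, also when $k_j'=0$. So
\begin{equation}\label{eq:Pprime}
\log P'\ge-D-4r\ell(s)-2s-\sum_{j\in S}G_j .
\end{equation}

It remains to bound $G_j$ from above. Let $v_j=\sum_ik_i|R_{ij}|$. Then
$\sum_jv_j\le rn$ and $a_j(\varphi)\le\alpha_j(1+v_j)$. Moreover $\bar N\le b+rn$
and $b\ge rs$, so $\bar N/b\le1+n/s$. By Jensen's inequality,
\[
G_j\le\log\int_0^n\frac{a_j(\varphi)}{b}\,dt
\le\log\frac{\alpha_j}{\bar N}+\log n+\log\Big(1+\frac ns\Big)+\log(1+v_j).
\]
The terms $\log(\alpha_j/\bar N)$ cancel against (\ref{eq:seed}), which removes
the dependence on $\alpha$. By concavity,
$\sum_{j\in S}\log(1+v_j)\le s\log(1+rn/s)$. With $s!\ge(s/e)^s$,
(\ref{eq:seed}) and (\ref{eq:Pprime}) yield
\[
\log\pi^+(\nu^n=p)\ge-D-4r\ell(s)
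-\Big[3s+s\log\frac ns+s\log\Big(1+\frac ns\Big)+s\log\Big(1+\frac{rn}s\Big)\Big].
\]
The bracket is at most $3\ell(s)+s\log r\le3r\ell(s)$. Together with
(\ref{eq:pad}), this proves (a).

\medskip
\emph{Part (b).} We adapt Csisz\'ar's conditioning argument \cite{Csi84} to
continuous time. Let $\PP$ be the law of the process in $iv)$ with all
$h_i\equiv1$, and let $E_T=\{K(T)\in n\Pi_n\}$. Suppose that $\PP(E_T)>0$, and put
$\varphi(t)=\E[K(t)\,|\,E_T]$. The coordinates of $\varphi$ are nondecreasing, and
they are absolutely continuous because the jump times have densities. Since $\Pi$
is convex, $\varphi(T)/n\in\Pi$.

For any $h$ bounded away from $0$ and $\infty$, the integral of (\ref{eq:dens})
over $E_T$ is at most $1$. That is,
\[
\PP(E_T)\;\E\Big[\exp\Big\{\sum_l\log h_{i_l}(t_l)
-\int_0^T\sum_i(h_i-1)\,a_i(K)\,dt\Big\}\,\Big|\,E_T\Big]\le1 .
\]
Each $a_i$ is affine, so Jensen's inequality gives
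\[
-\log\PP(E_T)\ge\int_0^T\sum_i\big(\varphi_i'\log h_i-(h_i-1)\,a_i(\varphi)\big)\,dt .
\]
Take for $h_i$ the ratio $\varphi_i'/a_i(\varphi)$ truncated to $[1/M,M]$, with
$h_i=1$ where both vanish. Each summand is then nonnegative and nondecreasing in
$M$. As $M\to\infty$, their sum tends to
\begin{equation}\label{eq:split}
\sum_i\Big(\varphi_i'\log\frac{\varphi_i'}{a_i(\varphi)}-\varphi_i'+a_i(\varphi)\Big)
=\sum_i\varphi_i'\log\frac{\varphi_i'N(\varphi)}{|\varphi'|\,a_i(\varphi)}
+\Big[|\varphi'|\log\frac{|\varphi'|}{N(\varphi)}-|\varphi'|+N(\varphi)\Big].
\end{equation}
(The size $N(\varphi)$ can vanish only where $|\varphi|=n$, and there
$\varphi'=0$ a.e.) The bracket is nonnegative. By (\ref{eq:repar}), the first
term on the right integrates to $n$ times the cost of a path to $\varphi(T)/n$.
Monotone convergence now gives
\begin{equation}\label{eq:ET}
\PP(E_T)\le\exp\{-n\Div{\Pi}\}\qquad\text{for every }T>0 .
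\end{equation}

To return to discrete time, let $N_*$ be the minimum of $N(x)$ over count vectors
with $|x|\le n-1$, and $N^*$ its maximum over $|x|\le n$. Then $N_*\ge1$ and
$N^*\le N_*+2rn\le3rnN_*$. Let $\tau_l$ be the time of the $l$th jump. Given the
first $n$ colors, the holding times are independent and exponential, and their
rates are the successive urn sizes. So, with conditional probability at least
$1/(2e)$, both $\tau_n\le2n/N_*$ (by Markov's inequality) and
$\tau_{n+1}-\tau_n>1/N^*$. If this happens and $\nu^n\in\Pi$, then $E_T$ occurs for
all $T$ in an interval of length $1/N^*$ contained in $[0,T_0]$, where
$T_0=2n/N_*+1/N^*$. Therefore
\[
\frac{\pi(\nu^n\in\Pi)}{2eN^*}\le\int_0^{T_0}\PP(E_T)\,dT .
\]
Since $2eN^*T_0\le2e(6rn^2+1)\le40rn^2$, part (b) follows from (\ref{eq:ET}).

\medskip
\emph{Part (c).} The lower bound is (a) at a minimizing type, since $s\le m$. For
the upper bound, apply (b) to each single type in $\Pi_n$. By $i)$, there are at
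most $\binom{n+m}{m}\le e^{\ell(m)}$ of them. Finally, $\ell(m)\ge1+\log n$ gives
$\log(40rn^2)\le5r\ell(m)$.
\end{proof}

The limit form is now immediate. Interiors and closures are taken in $\PX$.

\begin{thm}[Limit form]\label{thm:ldp}
Fix $m$ and $R$. For each $n$ let the initial urn satisfy (A1) and (A2), with
$q(n)\to q\in\PX$ and $\beta(n)\to\beta\in[0,\infty]$. Then, for every
$\Pi\subseteq\PX$,
\[
-\Div{\operatorname{int}\Pi}\le\liminf_n\frac1n\log\pi(\nu^n\in\Pi)
\le\limsup_n\frac1n\log\pi(\nu^n\in\Pi)\le-\Div{\operatorname{cl}\Pi}.
\]
If the divergence is continuous in $p$, in particular if all $q_i>0$ and
$\beta<\infty$, then for open $\Pi$ the limit exists and equals $-\Div{\Pi}$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:main}(a) and Property 4 give the lower bound. For the upper
bound use Theorem~\ref{thm:main}(c), extract a convergent subsequence of
minimizing types, and apply Property 2. A continuous function has the same
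infimum on a set and on its closure, which gives the last claim.
\end{proof}

By Property 1, the case $R=c\,\Id$, $\beta\in(0,1)$ of the last claim is the
P\'olya Sanov Theorem of \cite{GN}.

\section{Conditional Limit Theorem}

A minimizer of $\Div{\cdot}$ on $\Pi$ will be called an $I_\beta^R$-projection of
$q$ on $\Pi$. Conditionally on $\nu^n\in\Pi$, the type nearly minimizes the
divergence over $\Pi_n$, and this can be quantified at every sample size.

\begin{thm}[Conditional Limit Theorem]
(a) Assume (A1) and (A2). If $\Pi_n\ne\emptyset$ and $\delta>0$, then
\[
\pi\big(\Div{\nu^n}\ge\Div{\Pi_n}+\delta\ \big|\ \nu^n\in\Pi\big)
\le\exp\{-n\delta+20\,r\,\ell(m)\}.
\]

(b) In the setting of Theorem~\ref{thm:ldp}, let the urn be balanced, all $q_i>0$
and $\beta<\infty$. Let $\Pi$ be nonempty, closed and convex. Then the
$I_\beta^R$-projection $\hat p$ of $q$ on $\Pi$ is unique. Suppose that $\hat p$ is
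a limit of types $p^n\in\Pi_n$, which is the case if $\Pi$ has an interior point.
Then, for every $\epsilon>0$, the probability
$\pi(\|\nu^n-\hat p\|_1\ge\epsilon\,|\,\nu^n\in\Pi)$ tends to $0$ exponentially fast.
\end{thm}

\begin{proof}
For (a), apply Theorem~\ref{thm:main}(c) to the numerator and the denominator. In
(b), $\hat p$ exists and is unique by Properties 3 and 5. By compactness, there is
$\eta>0$ such that $\Div{p}\ge\Div{\hat p}+\eta$ for all $p\in\Pi$ with
$\|p-\hat p\|_1\ge\epsilon$. By Property 3, the divergences with parameters
$(q(n),\beta(n))$ converge uniformly in $p$, and their minima over $\Pi_n$ tend to
$\Div{\hat p}$. Now use (a) with $\delta=\eta/2$.
\end{proof}

\section{Further results}

\subsection{The order of the error is optimal}

Take $R=\Id$ and $\alpha=(1,\dots,1)$, with $2\le m\le n$. Then $r=1$, and all
$\binom{n+m-1}{m-1}$ types are equally likely. The logarithm of their number is at
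least
\[
(m-1)\log\Big(1+\frac n{m-1}\Big)\ge\frac m2\log\Big(1+\frac nm\Big)
\ge\frac{\ell(m)}5 .
\]
If $m$ divides $n$, then $q$ is itself a type, and $\Div{q}=0$ by Property 1. For
$\Pi=\{q\}$, the error in Theorem~\ref{thm:main}(c) is therefore at least
$\ell(m)/5$.

If $m$ does not divide $n$, choose positive integers $k_i$ that sum to $n$ and
differ by at most $1$, and take $R=0$, $\alpha=k$. Again $q$ is a type of
divergence $0$. Stirling's bounds give
\[
-\log\pi(\nu^n=q)\ge\frac12\sum_i\log(2\pi k_i)-\frac12\log(2\pi n)-\frac1{12}.
\]
Here $k_i\ge\lfloor n/m\rfloor$ and $\max_ik_i\ge n/m$. So the right side is at
least $\frac{m-1}2\log(2\pi\lfloor n/m\rfloor)-\frac12\log m-\frac1{12}$, which is
bounded below by a positive absolute constant times $\ell(m)$.

Thus, for bounded $r$, the error is $o(n)$ uniformly over all urns and sets when
$m=o(n)$, and this fails when $m$ is proportional to $n$.

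\subsection{Maximum Probability and Maximum Entropy}

The asymptotic agreement of the two methods, stated in \cite{GN} for PE sampling,
has a finite-sample counterpart.

\begin{thm}[MaxProb/MaxEnt]
Assume (A1) and (A2), and let $\Pi_n\neq\emptyset$. Every most probable type
$\hat\nu^n$ in $\Pi_n$ satisfies
\[
\Div{\hat\nu^n}\le\Div{\Pi_n}+20\,r\,\ell(m)/n .
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main}(c) to $\{\hat\nu^n\}$ and to $\{p\}$, where $p$
minimizes the divergence on $\Pi_n$, and use
$\pi(\nu^n=\hat\nu^n)\ge\pi(\nu^n=p)$.
\end{proof}

\subsection{Absent colors and real weights}

If some colors are missing at the start, certain types may be impossible. The
possible ones still obey Sanov's formula, with the divergence defined by
(\ref{eq:def}).

\begin{thm}
Relax (A1) by allowing $\alpha_i=0$ for non-removable colors, and keep $N\ge1$ and
(A2). Then Theorem~\ref{thm:main}(b) holds unchanged.
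Theorem~\ref{thm:main}(a) holds for every type of positive probability, with
$10r\ell(s)+\log s!$ in place of $10r\ell(s)$.
\end{thm}

\begin{proof}
The bounds (\ref{eq:a}) and $N_*\ge1$ remain true, so the proof of (b) is
unaffected. For (a), take a possible sequence of draws of type $p$, and order $S$
by first appearance in it. If $j\in S$ and $\alpha_j=0$, then column $j$ of $R$ is
nonnegative and $R_{ij}\ge1$ for some earlier $i\in S$. When the head start follows
this order, the padded urn thus holds at least $\max\{\alpha_j,1\}$ balls of color
$j$ at the moment $j$ is required. Hence (\ref{eq:seed}) holds without the factor
$s!$ and with $\max\{\alpha_j,1\}$ in place of $\alpha_j$. The same replacement is
valid in the bound on $G_j$, and nothing else changes.
\end{proof}

Integrality of $\alpha$ and $R$ was used only through the fact that their nonzero
entries have modulus at least $1$. Multiplying $\alpha$ and $R$ by a common
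positive constant changes neither $\pi$ nor the divergence. Urns with real
weights are therefore covered too, provided that the assumptions are checked, and
$r$ is computed, after such a rescaling.

\section{Applications and implications}

\subsection{MaxEnt with color-dependent reinforcement}

The preceding results identify $-\Div{p}$ as the entropy to maximize when a type
must be selected from a feasible set. In the simplest unbalanced model, computing
it takes only a one-dimensional minimization.

\begin{ex}
Let a draw of color $i$ add $c_i\ge1$ balls of that color, so that $R$ is diagonal.
With $k=np$,
\[
n\Div{p}=\inf_{T>0}\sum_i\Big[k_i\log\frac{c_ik_i}{1-e^{-c_iT}}-k_i+\alpha_iT
-\int_0^{k_i}\log(\alpha_i+c_iy)\,dy\Big].
\]
Indeed, the bracket in (\ref{eq:split}) vanishes when a path is run at speed
$|\varphi'|=N(\varphi)$. So $n\Div{p}$ is the infimum, over $T$ and over $\varphi$
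running from $0$ to $k$, of the integral of the left side of (\ref{eq:split}). The
colors now separate. For fixed $T$, the only path-dependent term for color $i$ is
$\int_0^T\varphi_i'\log(\varphi_i'e^{c_i(T-t)})\,dt$, and it is least when
$\varphi_i'$ is proportional to $e^{c_it}$.
\end{ex}

\subsection{Events of subexponential probability}

A limit theorem at speed $n$ does not determine the decay of the probability of a
set on which the limiting divergence vanishes. This occurs for moderate
deviations, and for every set when $R=c\,\Id$, $c>0$ and $N=o(n)$.
Theorem~\ref{thm:main}(c) remains informative there. Along any sequence of urns
satisfying (A1) and (A2), and any sequence of sets with $\Pi_n\neq\emptyset$, it
gives
\[
\log\pi(\nu^n\in\Pi)=-(1+o(1))\,n\Div{\Pi_n}
\qquad\text{whenever}\qquad\frac{n\Div{\Pi_n}}{r\,\ell(m)}\to\infty .
\]
For fixed $m$ and $R$, this covers every sequence of events whose probability is
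positive and decays faster than all powers of $n$.

\section{Summary}

The method of types rests on a two-sided estimate for the probability of a single
type. Under (A1) and (A2), such an estimate has been proved here for P\'olya urns
with a replacement matrix. It is uniform in the initial composition and, for
bounded $r$, of optimal order in the numbers of draws and colors. The Sanov
Theorem, the Conditional Limit Theorem and the MaxProb/MaxEnt correspondence
follow from it. The argument does not cover removable colors with
$\alpha_i<nd_i$, nor small urns whose nonnegative matrix has a zero row. No
optimality is claimed for the numerical constants or for the dependence on $r$.

\section{Notes on literature}\label{sec:lit}

For independent sampling, the estimates for types are surveyed in \cite{Csi98},
and the bound for convex sets, with no prefactor, is in \cite{Csi84}. Large
deviations for sampling without replacement are treated in \cite{DZ}. The P\'olya
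divergence and the limit theorems for PE sampling are from \cite{GN}.

Large deviations for two-color urns were obtained by analytic methods in
\cite{FGP} and, for general urn functions, by Franchini \cite{F17}. In \cite{F25},
Franchini treats non-binary increments whose probabilities are continuous,
strictly positive functions of a scalar state, and obtains point probabilities
with a uniform error $o(n)$ in the exponent.

The closest multicolor results are the large deviation principles of \cite{BW},
for strictly positive stochastic matrices, and of \cite{BWZ}, which allows
irreducible ones. For these urns, their discounted rate function is
(\ref{eq:def}) at $\beta=\infty$, written in the time variable $-\log t$. The
models of \cite{F17,F25,BWZ} also allow nonlinear urn functions or dependence on
the last color drawn, which are not considered here. Functional limit theorems
for urns with growing initial composition are proved in \cite{Dean}.

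Among the tools, the continuous-time embedding is due to Athreya and Karlin
\cite{AK}. Inequalities $ii)$ and $iii)$ are elementary extensions of the
classical bound on $\E[1/(1+B)]$ for a binomial variable $B$; cf.\ \cite{CS}.

\end{document}
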